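\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{Th}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Rem}{Remark}
\newtheorem{Assump}{Assumption}
\def\E{\mathbb{E}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\title{Model Selection and Averaging for Nested Linear Models:\\ A Short Proof of the Oracle Risk Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a complete nested collection of fixed-design linear models with independent homoscedastic errors, \citet{CuiYang} determined when oracle model averaging (MA) reduces the risk of oracle model selection (MS) by a substantial or a negligible proportion. Their criterion is the share of the oracle MS risk carried by the pool-adjacent-violators blocks whose average signal is near the noise level. Their route uses the solution of a weighted antitonic regression problem for MA and a separate result on the optimal cutoff for MS. We give a short, self-contained proof in which one observation replaces both ingredients: pooling two blocks moves signal to coordinates that are shrunk less, so it cannot increase the risk of any weight vector. Both oracle risks then follow by minimizing one coordinate at a time, and Markov-type bounds finish the argument. The proof gives both equivalences for every fixed ordering. It requires only a full-rank design whose span contains the regression mean, and centered, uncorrelated errors with a common positive variance.
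\end{abstract}

\section{Introduction}

\subsection{Model selection and model averaging}

When several regression models are plausible, one can keep one of them or combine their fits. Model selection (MS) takes the first course, for instance through AIC \citep{Akaike} or $C_p$ \citep{Mallows}. Model averaging (MA) takes the second, as in the procedures of \citet{Yang} and \citet{Hansen}. Each approach has an oracle, namely the model or the fixed weight vector with the smallest risk. Since a single model is a degenerate average, the MA oracle is never worse. The question is whether it is better by a proportion that persists as the sample size grows.

\subsection{Oracle risk comparisons}

For nested models with ordered coefficients, \citet{PengYang} showed under regularity conditions that the improvement persists when the coefficients decay slowly and vanishes when they decay quickly. \citet{XuZhang} carried this comparison to more general nested designs and error structures. \citet{CuiYang} then removed the decay conditions for the complete nested collection with independent homoscedastic errors. Their Theorem~1 gives necessary and sufficient conditions under complete ordering. Their Theorem~2 contains it and covers every fixed ordering, using the blocks formed by the pool-adjacent-violators algorithm (PAVA) of \citet{Ayer}. For non-nested collections, \citet{BCuiYang} obtain a different criterion, based on a path of weight reoptimizations, under additional assumptions on that path.

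The route of \citet{CuiYang} has three stages. The MA problem is first recast as a weighted antitonic regression and solved through the optimality of the weighted PAVA \citep{Miles,deLeeuw}, which gives a special case of a risk formula of \citet{Peng}. A second proposition places an optimal MS cutoff at a block boundary. The difference of the two risks is then compared with the risk share near the noise level. The first two stages raise the following questions.

\begin{itemize}
\item \textit{Is the theory of order-restricted regression needed?} The statement of the theorem uses the PAVA only as a rule for forming blocks. One may therefore hope for a proof that uses nothing beyond this rule.
\item \textit{Do the two oracles need separate arguments?} MS minimizes over a finite set and MA over a convex set. Yet the same blocks describe both minima, which suggests a common reason.
\end{itemize}

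\subsection{Our contributions}

We reprove Theorems~1 and~2 of \citet{CuiYang} in full, in the setting of Section~\ref{sec:setup}. The theorems and the two oracle risk formulas belong to the authors cited above. Our contribution is the proof, which takes about a page and invokes no outside result.

\begin{itemize}
\item \textit{One inequality in place of antitonic regression.} We hold the weights fixed and let the PAVA act on the signal. The risk is affine in the squared coefficients, so the effect of a merge is a one-line calculation. No optimality theorem for the PAVA, min--max formula, concave majorant, or partial-sum property of the blocks is needed.
\item \textit{One argument for both oracles.} The inequality holds for every weight vector, including those that select a single model. It therefore yields both oracle risks at once, and cutoffs inside a block never have to be examined.
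\end{itemize}

Our last step is a compact form of the third stage above, and the simplification lies in replacing the first two. The comparison is with the route set out in Sections~3 and~4 of \citet{CuiYang}, since the version available to us does not include their detailed proofs. Remark~\ref{rem:credit} credits the ideas on which we draw.

Section~\ref{sec:setup} fixes the notation. Sections~\ref{sec:ordered} and~\ref{sec:arbitrary} state the results under complete and arbitrary ordering, and Section~\ref{sec:conclusion} concludes. The Appendix contains the complete proofs.

\section{Model set-up}\label{sec:setup}

Let $\boldsymbol y=\boldsymbol\mu+\boldsymbol\epsilon\in\mathbb R^n$, where $\boldsymbol\mu$ lies in the column space of a nonrandom $n\times p_n$ design matrix of full column rank. The design and $\boldsymbol\mu$ may change arbitrarily with $n$. For $m=1,\ldots,p_n$, let $\hat{\boldsymbol\mu}_m$ be the least squares fit on the first $m$ columns.

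\begin{Assump}\label{as:errors}
$\E(\boldsymbol\epsilon)=\boldsymbol 0$ and $\mathrm{Cov}(\boldsymbol\epsilon)=\sigma^2\boldsymbol I_n$, with $0<\sigma^2<\infty$.
\end{Assump}

This covers the independent homoscedastic errors of \citet{CuiYang}. Their bound on $\|\boldsymbol\mu\|^2/n$ is not needed, as they also point out.

For nonnegative weights $\boldsymbol w=(w_1,\ldots,w_{p_n})$ that sum to one, put $\hat{\boldsymbol\mu}_{\boldsymbol w}=\sum_m w_m\hat{\boldsymbol\mu}_m$. The risks are
\[
R_n(m)=\frac1n\E\|\hat{\boldsymbol\mu}_m-\boldsymbol\mu\|^2,
\qquad
R_n(\boldsymbol w)=\frac1n\E\|\hat{\boldsymbol\mu}_{\boldsymbol w}-\boldsymbol\mu\|^2,
\]
with minimizers $m_n^*$ and $\boldsymbol w^*$. Define
\[
s_n=\frac{n}{\sigma^2}R_n(m_n^*),
\qquad
G_n=\frac{R_n(m_n^*)-R_n(\boldsymbol w^*)}{R_n(m_n^*)}\in[0,1].
\]
The improvement is \emph{substantial} if $R_n(m_n^*)-R_n(\boldsymbol w^*)\asymp R_n(m_n^*)$, that is, if $\liminf_n G_n>0$. It is \emph{negligible} if $G_n\to0$.

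Let $\boldsymbol\phi_1,\ldots,\boldsymbol\phi_{p_n}$ be the Gram--Schmidt orthonormalization of the columns, and set
\[
\theta_j=\frac{\boldsymbol\phi_j^{\T}\boldsymbol\mu}{\sqrt n},
\qquad
a_j=\frac{n\theta_j^2}{\sigma^2},
\qquad
\gamma_j=\sum_{m=j}^{p_n}w_m .
\]
Thus $a_j$ is the $j$th squared coefficient in units of the noise level $\sigma^2/n$. As $\boldsymbol w$ ranges over all weight vectors, $\boldsymbol\gamma$ ranges over
\[
\Gamma_n=\{\boldsymbol\gamma:1=\gamma_1\ge\gamma_2\ge\cdots\ge\gamma_{p_n}\ge0\}.
\]
The single models correspond to the members of $\Gamma_n$ whose entries all lie in $\{0,1\}$.

The error $\hat{\boldsymbol\mu}_{\boldsymbol w}-\boldsymbol\mu$ lies in the span of the $\boldsymbol\phi_j$, and its $j$th coordinate is $\gamma_j\boldsymbol\phi_j^{\T}\boldsymbol\epsilon-(1-\gamma_j)\sqrt n\,\theta_j$. Summing the second moments gives the usual bias--variance formula
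\begin{equation}\label{eq:risk}
\frac{n}{\sigma^2}R_n(\boldsymbol w)=r(\boldsymbol\gamma;\boldsymbol a),
\qquad\text{where}\quad
r(\boldsymbol\gamma;\boldsymbol x)=1+\sum_{j=2}^{p_n}\bigl\{\gamma_j^2+(1-\gamma_j)^2x_j\bigr\}.
\end{equation}
From now on $j$ ranges over $\{2,\ldots,p_n\}$, and empty sums are zero.

\section{Improvability under complete ordering of $\{|\theta_j|\}_{j=1}^{p_n}$}\label{sec:ordered}

For $c>1$, define
\[
f_n(c)=\frac1{s_n}\sum_{j:\,1/c\le a_j\le c}\min(a_j,1).
\]
Under complete ordering, this is the share of the oracle MS risk due to the squared coefficients within a factor $c$ of the noise level.

\begin{Th}[\citealp{CuiYang}, Theorem~1]\label{th:ordered}
In the setting of Section~\ref{sec:setup}, suppose that Assumption~\ref{as:errors} holds and that $|\theta_1|\ge\cdots\ge|\theta_{p_n}|$ for every $n$. Then
\begin{itemize}
\item[(i)] $\liminf_n G_n>0$ if and only if $\liminf_n f_n(c)>0$ for some fixed $c>1$;
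\item[(ii)] $G_n\to0$ if and only if $f_n(c_n)\to0$ for some sequence $c_n\to\infty$.
\end{itemize}
\end{Th}

This is the case of Theorem~\ref{th:arbitrary} below in which pooling changes nothing.

\section{Improvability under arbitrary ordering of $\{|\theta_j|\}_{j=1}^{p_n}$}\label{sec:arbitrary}

\subsection{Pooling and the oracle risks}

The PAVA starts from the partition of $\{2,\ldots,p_n\}$ into singletons. Whenever the average of the $a_j$ over a block is at most their average over the next block, it merges the two. Each merge removes a block, so the algorithm stops, and the final blocks $\mathcal J_{n,1},\ldots,\mathcal J_{n,L_n}$ have decreasing averages. Our proofs apply to any order of merging, so we do not need the uniqueness of this partition.

\citet{CuiYang} describe the algorithm through the averages of $a_j/(1+a_j)$ with weights proportional to $1+a_j$. On a block where the $a_j$ have average $\bar a$, their weighted average is $\bar a/(1+\bar a)$, which is strictly increasing in $\bar a$. Hence every run of their algorithm, including its final merging of ties, is a run of the one above.

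Let $\bar\theta_{n,l}^2$ be the average of $\theta_j^2$ over $\mathcal J_{n,l}$, and define the \emph{pooled signal} $\boldsymbol b$ by
\[
b_j=\frac{n\bar\theta_{n,l}^2}{\sigma^2},\qquad j\in\mathcal J_{n,l}.
\]
By construction, $\boldsymbol b$ is nonnegative, non-increasing, and constant on each block.

\begin{Pro}[Pooling preserves both oracle risks]\label{pro:pool}
For every $\boldsymbol\gamma\in\Gamma_n$,
\begin{equation}\label{eq:pool}
r(\boldsymbol\gamma;\boldsymbol a)\ge r(\boldsymbol\gamma;\boldsymbol b),
\quad\text{with equality if $\boldsymbol\gamma$ is constant on each $\mathcal J_{n,l}$.}
\end{equation}
Consequently, in the setting of Section~\ref{sec:setup} and under Assumption~\ref{as:errors},
\begin{equation}\label{eq:oracles}
s_n=1+\sum_j\min(b_j,1),
\qquad
\frac{n}{\sigma^2}R_n(\boldsymbol w^*)=1+\sum_j\frac{b_j}{1+b_j}.
\end{equation}
\end{Pro}

The reason is that a merge moves signal from later to earlier coordinates, and every nested average shrinks the earlier coordinates no more than the later ones. The squared bias therefore cannot rise, while the variance does not involve the signal. For the pooled signal, the best choice in each coordinate is already feasible and constant on blocks, so it has the same risk under the original signal.

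\begin{Rem}[Relation to earlier work]\label{rem:credit}
\upshape
The formulas in \eqref{eq:oracles} are those of Propositions~2 and~1 of \citet{CuiYang}, and the second goes back to \citet{Peng}. \citet{Chen} represent a data-driven stacked estimator and a selected model through one min--max sequence. It is also known that the PAVA solves many monotone problems simultaneously; see \citet{Barlow}, \citet{Brummer}, and \citet{Jordan}. The last two papers argue, respectively, by assembling optimal solutions of subproblems and through mixtures of elementary losses.

The plan of replacing the data by a monotone version, optimizing pointwise, and checking equality is the ironing method of \citet{Myerson}; see also \citet{Toikka}. Inequalities such as \eqref{eq:pool} are usually derived from a convex hull, or from the partial averages within a block, followed by summation by parts. We instead read \eqref{eq:pool} directly from the merging rule. Transfers of mass are a standard device in majorization \citep{Marshall}, and \citet{Su} uses transfers to earlier coordinates to study isotonic regression. Following a loss merge by merge is also familiar from proofs that isotonization improves an estimate; see \citet[Section~2.4]{Chernozhukov} and Appendix~B of arXiv:2612.50454. We claim none of these devices as new. Our point is that together they reduce both oracle problems to a single calculation.
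\end{Rem}

\subsection{Asymptotic comparisons}

For $c>1$, the blockwise risk share of \citet{CuiYang} is
\[
\tilde f_n(c)
=\frac{\sum_{l:\,\sigma^2/(cn)\le\bar\theta_{n,l}^2\le c\sigma^2/n}
|\mathcal J_{n,l}|\min(\bar\theta_{n,l}^2,\sigma^2/n)}{R_n(m_n^*)}
=\frac1{s_n}\sum_{j:\,1/c\le b_j\le c}\min(b_j,1).
\]

\begin{Th}[\citealp{CuiYang}, Theorem~2]\label{th:arbitrary}
In the setting of Section~\ref{sec:setup}, suppose that Assumption~\ref{as:errors} holds. For any fixed ordering of the covariates,
\begin{itemize}
\item[(i)] $\liminf_n G_n>0$ if and only if $\liminf_n\tilde f_n(c)>0$ for some fixed $c>1$;
\item[(ii)] $G_n\to0$ if and only if $\tilde f_n(c_n)\to0$ for some sequence $c_n\to\infty$.
\end{itemize}
\end{Th}

Given \eqref{eq:oracles}, the theorem has a simple probabilistic reading. Draw a coordinate with probability equal to its share of the oracle MS risk under the pooled signal, and let $Z_n$ be the fraction of its risk that MA removes. Then $G_n=\E Z_n$ and $\tilde f_n(c)=\Pr\{Z_n\ge1/(1+c)\}$. The theorem thus compares the mean of a bounded nonnegative variable with its tail probabilities.

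\section{Conclusion}\label{sec:conclusion}

For complete nested linear models with uncorrelated homoscedastic errors, the oracle comparison of \citet{CuiYang} follows from two elementary facts. Pooling cannot increase the risk of any nested average, and a bounded nonnegative variable has a small mean exactly when it is small in probability. Nestedness supplies both the coordinatewise risk formula and the monotonicity of $\boldsymbol\gamma$, so the argument does not address non-nested collections. We have also not revisited the diagnostic and inference results of \citet{CuiYang}.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{pro:pool}]
Fix $\boldsymbol\gamma\in\Gamma_n$. During the algorithm, let $x_j$ be the average of $\boldsymbol a$ over the current block containing $j$, so that $\boldsymbol x$ starts at $\boldsymbol a$ and ends at $\boldsymbol b$. Suppose that a block $I$ is merged with the next block $J$. The average on $I$ is at most the average on $J$, and the total is preserved. Hence the merge takes some total amount $\delta\ge0$ evenly from $J$ and spreads it evenly over $I$. By \eqref{eq:risk}, it changes $r(\boldsymbol\gamma;\boldsymbol x)$ by
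\[
\delta\Biggl\{\frac1{|I|}\sum_{j\in I}(1-\gamma_j)^2-\frac1{|J|}\sum_{j\in J}(1-\gamma_j)^2\Biggr\}\le0,
\]
because $(1-\gamma_j)^2$ is non-decreasing in $j$. The change is zero if $\boldsymbol\gamma$ is constant on the final block containing $I\cup J$. Adding over the merges proves \eqref{eq:pool}.

Now minimize each term $g^2+(1-g)^2b_j$ of $r(\,\cdot\,;\boldsymbol b)$ separately. Over $g\in\{0,1\}$ (MS), the minimum is $\min(b_j,1)$, attained at $\gamma_j^\circ=\mathbf 1\{b_j>1\}$. Over $g\in[0,1]$ (MA), it is $b_j/(1+b_j)$, attained at $\gamma_j^\circ=b_j/(1+b_j)$. In either case $\gamma_j^\circ$ is a non-decreasing function of $b_j$. With $\gamma_1^\circ=1$, the vector $\boldsymbol\gamma^\circ$ therefore belongs to the class in question and is constant on each block. For every $\boldsymbol\gamma$ in that class, \eqref{eq:pool} gives
\[
r(\boldsymbol\gamma;\boldsymbol a)\ \ge\ r(\boldsymbol\gamma;\boldsymbol b)\ \ge\ r(\boldsymbol\gamma^\circ;\boldsymbol b)\ =\ r(\boldsymbol\gamma^\circ;\boldsymbol a).
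\]
So the minimum of $r(\,\cdot\,;\boldsymbol a)$ over the class is $r(\boldsymbol\gamma^\circ;\boldsymbol b)$, which is \eqref{eq:oracles}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:arbitrary}]
For $c>1$, put
\[
\pi_j=\frac{\min(b_j,1)}{s_n},
\qquad
z_j=\frac{\min(b_j,1)}{1+b_j}\in[0,1],
\qquad
t=\frac1{1+c}.
\]
We have $\min(b_j,1)-b_j/(1+b_j)=\min(b_j,1)\,z_j$, and $z_j\ge t$ holds exactly when $1/c\le b_j\le c$. Thus \eqref{eq:oracles} gives
\[
\sum_j\pi_j\le1,
\qquad
G_n=\sum_j\pi_jz_j,
\qquad
\tilde f_n(c)=\sum_j\pi_j\mathbf 1\{z_j\ge t\}.
\]
Multiplying $t\,\mathbf 1\{z_j\ge t\}\le z_j\le\mathbf 1\{z_j\ge t\}+t$ by $\pi_j$ and summing, we obtain
\begin{equation}\label{eq:sandwich}
\frac{\tilde f_n(c)}{1+c}\ \le\ G_n\ \le\ \tilde f_n(c)+\frac1{1+c}
\qquad\text{for all $n$ and all $c>1$.}
\end{equation}

(i) If $\liminf_n\tilde f_n(c)>0$, the left inequality in \eqref{eq:sandwich} gives $\liminf_nG_n>0$. If $\liminf_nG_n=\eta>0$, the right inequality with $c=2/\eta>1$ gives $\liminf_n\tilde f_n(c)\ge\eta/2$.

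(ii) If $c_n\to\infty$ and $\tilde f_n(c_n)\to0$, the right inequality gives $G_n\to0$. If $G_n\to0$, take $c_n=1+(G_n+1/n)^{-1/2}\to\infty$. The left inequality then gives $\tilde f_n(c_n)\le2G_n+\sqrt{G_n}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ordered}]
If $\boldsymbol a$ is non-increasing, two adjacent blocks can be merged only when $\boldsymbol a$ is constant on their union. Hence $\boldsymbol b=\boldsymbol a$ and $\tilde f_n=f_n$, and Theorem~\ref{th:arbitrary} applies.
\end{proof}

\end{document}
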